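\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\CF}{\mathcal{F}}

\title{Learning Mixed-Integer Programs\\ with Unbounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-integer linear programs are increasingly used as trainable models. The usual generalization bounds apply to them only if the coefficients or the integer variables are bounded in advance. We remove both assumptions. Value functions of programs with $s$ variables, constraints and inputs, with arbitrary real coefficients and with integer inputs of magnitude at most $U$ entering the right-hand side, have pseudo-dimension $\min(s,U)^{\Theta(s)}\log U$. The same expression gives the VC dimension and the optimal mistake bound for learning feasibility. The dependence on $U$ stays logarithmic when the input also enters the objective. It becomes almost linear when the input enters the constraint matrix, or when one convex quadratic constraint is allowed.

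The upper bound comes from rewriting any integer program as a disjunction of programs whose variables are bounded independently of the coefficients.
\end{abstract}

\section{Introduction}

Mixed-integer linear programs (MILPs) now serve as hypotheses in machine learning. They are placed inside neural networks as layers \cite{ferber}, and their constraints are fitted to data \cite{paulus}. This raises a basic question: how many examples are needed to learn a MILP of a given size?

For continuous programs, real algebraic geometry gives bounds that are polynomial in the size and independent of the magnitude of the coefficients \cite{gj,kupavskii,sakaue,nguyen}. Extending such analyses to mixed-integer programs is named as an open direction in \cite{nguyen}. If the integer variables are bounded by $H$, one can enumerate them and pay a factor $\log H$. However, the range of the variables depends on the very coefficients that are being learned.

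Some restriction on the \emph{data} is unavoidable, because a single integer variable can express $\theta x \bmod 1$, which has infinite pseudo-dimension on the real line. We therefore take inputs of finite precision, scaled to be integers of magnitude at most $U$, and we leave the program unrestricted. In this setting we know of no earlier general upper bound better than the number of possible inputs, even for programs of constant size. It is not evident that one should exist. Rounding, combined with any non-polynomial analytic function, gives networks of constant size that approximate every continuous function on a cube \cite{yar21}, and such networks can fit any labels on any grid.

We settle the question. For programs of size $s$ whose input enters the right-hand side, the pseudo-dimension is
\[
\min(s,U)^{\Theta(s)}\log U .
\]
Programs of a fixed size are thus learnable from a number of examples linear in the bit length of the \emph{input}, however large or precise their coefficients are. For $U\ge s$, the dependence on the size is factorial, and this already occurs with a single trainable coefficient.

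The upper bound is obtained by sorting optimal solutions according to the orders of magnitude of their slacks. A priori, the number of these orders grows with the coefficients. We show that too many of them would produce a lattice vector that improves one of the solutions. Solutions with comparable slacks then fit in a bounded box after an integral change of variables. The resulting reformulation may be useful in parametric integer programming as well. For the lower bound, we build a program of size $O(h)$ that arranges $h$ orders of magnitude in any of the $h!$ possible ways, and we use the arrangement as an address into the digits of one coefficient.

\section{Background}

We first fix the model and the measures of capacity, and then review earlier bounds and the tools used in the proofs. Logarithms are in base two, and $[m]=\{1,\dots,m\}$.

\paragraph{Programs as hypotheses}
A program with $m$ constraints, $n$ variables and $d$ inputs has the value function
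\begin{equation}\label{eq:milp}
v(x)=\inf\{(c+Mx)^Tz:\ Az\ge b+Bx,\ z\in\Z^p\times\R^{n-p}\}.
\end{equation}
The entries of $A,B,M,b,c$ are arbitrary reals, and $v(x)=+\infty$ if the program is infeasible. An equation counts as two constraints. The input ranges over $X=\{-U,\dots,U\}^d$.

\begin{definition}
For $d=s$, let $\CV^+(s,U)$ be the class of functions \eqref{eq:milp} on $X$ with $m,n\le s$. Let $\CV(s,U)$ be the subclass with $M=0$. Let $\CF(s,U)$ be the class of feasibility sets $\{x\in X:v(x)<+\infty\}$.
\end{definition}

The \emph{pseudo-dimension} of a class of functions is the largest number of pairs $(x_i,r_i)\in X\times\R$ such that every subset of the indices has the form $\{i:v(x_i)<r_i\}$. The inputs $x_i$ of such pairs are necessarily distinct.

\paragraph{Earlier bounds}
For linear programs, polynomial bounds are known for feasibility with an unknown matrix \cite{kupavskii,vertex} and for learned projections \cite{sakaue}. The latter have been extended to quadratic programs \cite{nguyen}. Work on learning for integer programming mostly concerns cutting planes, whose parameters lie in a bounded set \cite{balcan,cheng,khalife}.

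The closest upper bound that is free of coefficients is due to Helmbold, Sloan and Warmuth \cite{hsw}, who learn sublattices of $\Z^d$ on $X$ with $O(d\log(dU))$ mistakes. No inequalities are present there. With inequalities, the decompositions of Kannan \cite{kannan} and of Eisenbrand and Shmonin \cite{es}, and the VC bounds of Nguyen and Pak \cite{pak}, all grow with the bit length of the coefficients. The coefficient reduction of Frank and Tardos \cite{ft} requires bounded variables.

In the other direction, networks of floor and ReLU units can store exponentially many bits \cite{syz}. Encoding their units by constraints gives a lower bound of $2^{\Omega(s)}$ for large $U$. The broader question of which formulas of fixed size can fit arbitrary finite data is studied in \cite{yar23}.

\paragraph{Geometry of numbers}
Let $\Lambda$ be a lattice of covolume one in an $r$-dimensional space, and let $K$ be a convex body symmetric about the origin. The successive minimum $\lambda_j$ is the least $\lambda$ such that $\Lambda\cap\lambda K$ spans a space of dimension at least $j$. There are linearly independent vectors $g_j\in\Lambda\cap\lambda_jK$.

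\begin{theorem}[Minkowski's second theorem, see \cite{cassels}]\label{thm:mink}
$\lambda_1\cdots\lambda_r\,\mathrm{vol}(K)\le2^r$.
\end{theorem}

We also use the Hermite normal form \cite{schrijver}: if $r$ vectors of $\Lambda$ have determinant $\pm\Delta$ with $\Delta>0$, then $\Lambda$ has a basis in which all their coordinates lie in $[0,\Delta]$.

\paragraph{Arrangements and divided differences}
A family of $N$ affine functions on $\R^P$ realizes at most $\sum_{j\le P}\binom Nj2^j\le(2N+1)^P$ sign vectors in $\{-,0,+\}^N$.

For a vector $y$ indexed by positive integers, write $\mu_l(y)=\sum_i i^ly_i$. For a finite set $T$ of indices, the divided difference $\Delta_T$ is the vector supported on $T$ with entries $\Delta_T(i)=1/\prod_{i'\in T\setminus\{i\}}(i-i')$. Classically, $\mu_l(\Delta_T)=0$ for $l<|T|-1$. For $l\ge|T|-1$, the moment $\mu_l(\Delta_T)$ is the sum of all monomials of degree $l-|T|+1$ in the elements of $T$.

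\section{Main Result}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that the following hold for all integers $s\ge74$ and $U\ge2$.
\begin{enumerate}
\item[(a)] The pseudo-dimension of $\CV(s,U)$, the VC dimension of $\CF(s,U)$, and $\log|\CF(s,U)|$ all lie between
\[
\min(s,U)^{c_1s}\log U\qquad\text{and}\qquad\min(s,U)^{c_2s}\log U .
\]
The lower bound is attained by rational programs that differ in only one coefficient of one equation.
\item[(b)] The pseudo-dimension of $\CV^+(s,U)$ is at most $s^{c_2s^2}\log U$.
\end{enumerate}
\end{theorem}

We first reformulate pure integer programs, then derive the upper bounds, and finally construct the programs for the lower bound.

\paragraph{A bounded reformulation}
Fix a program \eqref{eq:milp} with $p=n$ and $m,n,d\ge1$. Put $k=1+d+n\ge3$ and
\[
W=\{(1,x,z)\in\Z^k:\ x\in X,\ z\text{ is the unique minimizer at }x\}.
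\]
For $w=(w_0,x,z)\in\R^k$, define the slacks $\sigma_l(w)=(Az-Bx-w_0b)_l$. They are linear forms, non-negative on $W$. For an input $x$, let $c_x$ be the linear form on $\R^k$ that applies $c+Mx$ to the last $n$ coordinates.

\begin{definition}
A non-negative function is \emph{$\rho$-balanced} on a finite set if its maximum there is at most $\rho$ times its minimum. A non-empty set $Y\subseteq W$ is \emph{$(I,\rho)$-balanced} if $\sigma_l$ is $\rho$-balanced on $Y$ for every $l\in I$. We write
\[
E(Y)=\mathrm{span}\,Y,\quad K(Y)=\mathrm{conv}(Y\cup-Y),\quad V_\rho(Y)=\mathrm{span}\big(\Z^k\cap\rho^{-2}K(Y)\big).
\]
\end{definition}

Both subspaces can only shrink when $Y$ shrinks or $\rho$ grows. We repeatedly use the bound $|\sigma_l|\le\max_Y\sigma_l$ on $K(Y)$. Throughout, $\rho\ge\rho_0:=8kmU$, and we set
\[
\Gamma=\rho^{3k+1},\qquad\eta=\frac1{20\rho\Gamma},\qquad\eta'=\frac{\eta}{8m^2\Gamma},\qquad\rho^+=\rho^{8k}.
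\]
Since $160m^2\le\rho^2$ and $k\ge3$,
\begin{equation}\label{eq:const}
\rho^+\ge\rho^{6k+5}\ge160m^2\rho\Gamma^2=1/\eta'.
\end{equation}

Part (iii) of the next proposition combines two known ideas. One is the reflection argument used to count vertices of integer hulls \cite{hayes,chkm}. The other is that lattice polytopes of small volume fit in small boxes \cite{lz}.

\begin{proposition}\label{prop:geo}
Let $Y\subseteq W$ be non-empty.
\begin{enumerate}
\item[(i)] The first $1+d$ coordinates vanish on $V_\rho(Y)$.
\item[(ii)] If $Y'\subseteq Y$ and $E(Y')=E(Y)$, then $Y\subseteq V_\rho(Y)+\Gamma K(Y')$.
\item[(iii)] If $Y$ is $([m],\rho)$-balanced, then there is $T\in\Z^{k\times k}$ such that $Y\subseteq\{Tt:t\in\Z^k,\ \|t\|_\infty\le\Gamma\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $\rho^{-2}K(Y)$, the first $1+d$ coordinates have absolute value at most $U/\rho^2<1$. This gives (i).

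Let $r=\dim E(Y)$. Normalize volumes and determinants on $E(Y)$ so that $\Lambda=\Z^k\cap E(Y)$ has covolume one. Take $\lambda_j$ and $g_j$ for the body $K(Y)$, and let $a=\dim V_\rho(Y)$. Then $g_1,\dots,g_a$ span $V_\rho(Y)$, and $\lambda_j>\rho^{-2}$ for $j>a$. For any $w_1,\dots,w_{r-a}\in Y$, the body $K(Y)$ contains the points $\pm g_j/\lambda_j$ and $\pm w_j$. Its volume is therefore at least $2^r|\det(g_1,\dots,g_a,w_1,\dots,w_{r-a})|/(r!\,\lambda_1\cdots\lambda_a)$. Theorem~\ref{thm:mink} yields
\begin{equation}\label{eq:det}
|\det(g_1,\dots,g_a,w_1,\dots,w_{r-a})|\le\frac{r!}{\lambda_{a+1}\cdots\lambda_r}\le k!\,\rho^{2k}\le\Gamma/k .
\end{equation}

For (ii), complete $g_1,\dots,g_a$ to a basis of $E(Y)$ with points $w_j\in Y'$. The determinant of this basis is a non-zero integer. By Cramer's rule and \eqref{eq:det}, every point of $Y$ has coefficients of absolute value at most $\Gamma/k$ on the $w_j$.

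For (iii), suppose that $g\ne0$ lies in $\Z^k\cap\rho^{-2}K(Y)$, and take $w\in Y$. Balance gives $|\sigma_l(g)|\le\sigma_l(w)$ for all $l$. So $w+g$ and $w-g$ are both feasible for the input of $w$, which contradicts unique optimality. Hence $a=0$. Choose $w_1,\dots,w_r\in Y$ with the largest absolute determinant $\Delta$. By \eqref{eq:det}, $\Delta\le\Gamma/k$. Every point of $Y$ is a combination of the $w_j$ with coefficients in $[-1,1]$. In the basis of $\Lambda$ given by the Hermite normal form, its coordinates are thus integers of absolute value at most $r\Delta\le\Gamma$. Let $T$ consist of this basis, padded with zero columns.
\end{proof}

It remains to cover $W$ with few balanced sets. The key step is the following. If passing to much smaller slacks changes neither $E$ nor $V_\rho$, then certain real directions can be rounded to feasible integer moves. Optimality therefore applies to these directions.

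\begin{proposition}[Exchange]\label{prop:exchange}
Let $Y$ be $(I,\rho)$-balanced, with $J=[m]\setminus I$ non-empty. Put $S_l=\max_Y\sigma_l$ for $l\in I$. For $j\in J$, choose $w^j\in Y$ and put $S_j=\sigma_j(w^j)$. Suppose that a non-empty $Y'\subseteq Y$ satisfies
\[
\max_{Y'}\sigma_j<S_j/\rho^+\ \ (j\in J),\qquad E(Y')=E(Y),\qquad V_\rho(Y')=V_\rho(Y)=:V .
\]
Using Proposition~\ref{prop:geo}(ii), write $w^j=u^j+e^j$ with $u^j\in V$ and $e^j\in\Gamma K(Y')$, and put $\bar u=\sum_{j\in J}u^j$. Let $i\in J$, and let $x$ be the input of $w^i$. Then $c_x(\bar u)>0$. Moreover,
\begin{equation}\label{eq:exchange}
c_x(\alpha u^i+3\Gamma\eta f+\eta'\bar u)\ge0
\end{equation}
whenever $|\alpha|\le\eta$ and $f\in V$ satisfies
\begin{equation}\label{eq:f}
\sigma_l(f)\ge0\ \ (l\in J),\qquad|\sigma_l(f)|\le S_l\ \ (l\in I).
\end{equation}
\end{proposition}

\begin{proof}
Let $u\in V$ be the argument of $c_x$ in \eqref{eq:exchange}. The space $V$ has a basis of integer vectors in $\rho^{-2}K(Y')$. Expand $u$ in this basis, and round each coefficient up or down so that $c_x$ does not increase. This gives $g\in V\cap\Z^k$ with $c_x(g)\le c_x(u)$ and $g-u\in k\rho^{-2}K(Y')$. Substituting $u^j=w^j-e^j$, we get
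\[
g=\alpha w^i+\eta'\sum_{j\in J}w^j+3\Gamma\eta f+e,\qquad e\in\frac1{4\rho}K(Y'),
\]
because $(\eta+m\eta')\Gamma+k\rho^{-2}\le\frac1{10\rho}+\frac1{8\rho}$.

All slacks of all $w^j$ are non-negative, and $1+\alpha\ge\frac12$. For $l\in I$, this gives
\[
\sigma_l(w^i+g)\ge\Big(\frac1{2\rho}-\frac3{20\rho}-\frac1{4\rho}\Big)S_l\ge0 .
\]
For $l\in J$ we have $S_l>0$, since $Y'$ is non-empty. By \eqref{eq:const},
\[
\sigma_l(w^i+g)\ge\Big(\eta'-\frac1{4\rho\rho^+}\Big)S_l>0 .
\]
By Proposition~\ref{prop:geo}(i), $w^i+g$ is a feasible integer point for the input $x$. Hence $c_x(u)\ge c_x(g)\ge0$, which is \eqref{eq:exchange}.

If $\alpha=0$ and $f=0$, the last displayed bound also holds for $\sigma_l(g)$, so $g\ne0$. Unique optimality then gives $\eta'c_x(\bar u)\ge c_x(g)>0$.
\end{proof}

\begin{theorem}[Bounded reformulation]\label{thm:structure}
Let $H=(8kmU)^{(8k)^{m+1}}$. There are matrices $T_1,\dots,T_F\in\Z^{k\times k}$ such that every point of $W$ equals $T_jt$ for some $j$ and some $t\in\Z^k$ with $\|t\|_\infty\le H$, where
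\begin{enumerate}
\item[(a)] $F\le(2km)^m$ if $M=0$;
\item[(b)] $F\le(4k)^{m(2k+m)}$ for arbitrary $M$, provided the constraints include an upper and a lower bound, of any magnitude, on each variable.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $W$ is non-empty, so it is $(\emptyset,\rho_0)$-balanced. Put $\rho_m=\rho_0^{(8k)^m}$. By Proposition~\ref{prop:geo}(iii), it suffices to cover $W$ by $F$ sets that are $([m],\rho_m)$-balanced. Consider an $(I,\rho)$-balanced set $Y$ with $J=[m]\setminus I\ne\emptyset$. For a non-empty $Z\subseteq Y$, \emph{peeling} $Z$ means choosing maximizers $w^j\in Z$ of $\sigma_j$ for $j\in J$, putting $S_j=\sigma_j(w^j)$, and covering $Z$ by the sets
\[
Z_j=\{w\in Z:\sigma_j(w)\ge S_j/\rho^+\}\quad(j\in J),\qquad Z'=Z\setminus\bigcup_{j\in J}Z_j .
\]
Each $Z_j$ is $(I\cup\{j\},\rho^+)$-balanced. Write $\psi(Y)=\dim E(Y)+\dim V_\rho(Y)$, a number between $1$ and $2k$.

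\emph{Part (a).} All the forms $c_x$ coincide, and we write $c$ for them. Peel $Z=Y$. We claim that $Z'$ is empty or $\psi(Z')<\psi(Y)$. Otherwise, Proposition~\ref{prop:exchange} applies with $Y'=Z'$. Choose $i$ to maximize $|c(u^i)|$. The maximum is positive because $c(\bar u)>0$. Take $f=0$ and $\alpha=-\eta\,\mathrm{sign}\,c(u^i)$. The left side of \eqref{eq:exchange} is then at most $(m\eta'-\eta)|c(u^i)|<0$, a contradiction.

Repeating this on the remainder exhausts $Y$ after at most $2k$ peelings. So $Y$ is covered by at most $2km$ sets, each of them $(I\cup\{j\},\rho^+)$-balanced for some $j\in J$. Applying this $m$ times proves (a).

\emph{Part (b).} We first group the inputs by their dual multipliers. Put $V=V_\rho(Y)$, and $S_l=\max_Y\sigma_l$ for $l\in I$. For each input $x$ occurring in $Y$, consider the linear program
\[
\Phi(x)=\min\Big\{\sum_{l\in I}S_l|y_l|:\ c_x=\sum_{l\in[m]}y_l\sigma_l\text{ on }V,\ \ y_l\ge0\ (l\in J)\Big\}.
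\]
It is feasible, because the bounds on the variables supply the forms $\pm z_1,\dots,\pm z_n$ on $V$. By linear programming duality, some $f\in V$ satisfies \eqref{eq:f} and $c_x(f)=-\Phi(x)$. Choose a basic optimal solution $y(x)$, so that the forms $\sigma_l|_V$ in its support are linearly independent. Among inputs with the same support, each $y_l(x)$ is a linear function of $(1,x)$.

For any linear form $\varphi$, any set of points $(1,x)$ with $x\in X$ splits into at most $d+1$ subsets on which $|\varphi|$ is $\Gamma$-balanced. Indeed, let $S$ be the maximum of $|\varphi|$ on the set, and split off the points with $|\varphi|\ge S/\Gamma$. Suppose that the rest spans the same space. By Cramer's rule, a maximizer is a combination of the rest with total absolute weight at most $k\cdot k!\,U^k\le\Gamma$, which gives $S<S$. So the dimension drops, and we iterate.

It follows that $Y$ splits into at most $(2k)^m$ cells, on each of which every $|y_l|$ is $\Gamma$-balanced. Peel each cell $Z$. We claim again that $Z'$ is empty or $\psi(Z')<\psi(Y)$. Otherwise, Proposition~\ref{prop:exchange} applies to $Y$ and $Y'=Z'$. Choose $i\in J$ to maximize $S_i\max_Zy_i$, and call the maximum $\Omega$. Let $x$ be the input of $w^i$, and write $y=y(x)$ and $\Phi=\Phi(x)$. Then $y_iS_i\ge\Omega/\Gamma$, and $y_lS_l\le\Omega$ for all $l\in J$.

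For $l\in I$ we have $|\sigma_l(u^j)|\le2\Gamma S_l$. For $l\in J$ we have $0\le\sigma_l(w^j)\le S_l$ and $|\sigma_l(e^j)|\le\Gamma S_l/\rho^+$. Expanding $c_x=\sum_ly_l\sigma_l$ on $V$ and using \eqref{eq:const}, we obtain
\[
c_x(\bar u)\le m(2m\Omega+2\Gamma\Phi),\qquad
c_x(u^i)\ge\frac\Omega\Gamma-\frac{m\Gamma\Omega}{\rho^+}-2\Gamma\Phi\ge\frac{\Omega}{2\Gamma}-2\Gamma\Phi .
\]
Since $c_x(\bar u)>0$, we have $\Omega+\Phi>0$. Take $\alpha=-\eta$ and the dual solution $f$. The left side of \eqref{eq:exchange} is at most
\[
-\eta\Big(\frac\Omega{2\Gamma}+\Gamma\Phi\Big)+\eta\Big(\frac\Omega{4\Gamma}+\frac\Phi4\Big)<0,
\]
a contradiction.

Thus $Y$ is covered by at most $(2k)^m(m+1)\le(4k)^m$ non-empty sets. The sets $Z_j$ have the parameters $(I\cup\{j\},\rho^+)$, and the sets $Z'$ keep $(I,\rho)$. Each has a smaller value of $\psi+|J|$ than $Y$. The recursion therefore has depth at most $2k+m$, and its leaves are $([m],\rho_m)$-balanced.
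\end{proof}

\paragraph{The upper bounds}
We next remove continuous variables, ties, and infima that are not attained. For $r:X\to\R\cup\{+\infty\}$, an \emph{$r$-pattern} of a class is a set $\{x\in X:v(x)<r(x)\}$ with $v$ in the class.

\begin{proposition}\label{prop:pure}
For every $r$, there is $r':X\to\R$ with the following property. Every $r$-pattern of $\CV^+(s,U)$ equals $\{x:\tilde v(x)\le r'(x)\}$, where $\tilde v$ is the value function of a pure integer program with $s$ variables and $3s$ constraints. This program has bounds on all variables and a unique minimizer at every feasible input. The same holds for $\CV(s,U)$, with $M=0$.
\end{proposition}

\begin{proof}
There are finitely many patterns. Choose one program for each, padded so that $m=n=s$. For each $x$ in its pattern, choose a feasible point of cost below $r(x)$. Choose a real number $r'(x)<r(x)$ larger than all the costs chosen at $x$.

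Fix one of these programs, and take $R$ such that its chosen points lie in $(-R,R)^n$. Let $x$ be outside the pattern. Consider the maximum of the cost minus $r'(x)$ and of the violations of the constraints. This continuous function is positive on the compact set of mixed-integer points of $[-R,R]^n$. So it is at least some $2\tau>0$, uniformly over the finitely many such $x$.

Relax each constraint by $\tau$, and add the bounds $|z_j|\le R$. Restrict the continuous variables to a fine grid, and rescale them to integers. Outside the pattern, all feasible points now cost at least $r'(x)+2\tau$. Inside it, the rounded chosen points are feasible and cost less than $r'(x)$, if the grid is fine enough. A small generic perturbation of $c$ keeps all these costs on the same side of $r'(x)$. At each input, it also gives distinct costs to the finitely many points in the box.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
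Fix $r$. Apply Theorem~\ref{thm:structure} to the programs of Proposition~\ref{prop:pure}, with $m=3s$ and $k=2s+1$. Each $r$-pattern is a union of at most $F$ sets of the form
\begin{multline*}
\Sigma=\{x\in X:\ \text{for some }t\in\Z^k\text{ with }\|t\|_\infty\le H,\\
Tt\in\{(1,x)\}\times\Z^n,\quad\sigma_l(Tt)\ge0\ (l\in[m]),\quad c_x(Tt)\le r'(x)\}.
\end{multline*}
Indeed, each such $Tt$ is a feasible point, and every minimizer occurs in this way.

The set $\Sigma$ is determined by the first $d+1$ rows of $T$, the forms $\sigma_l\circ T$, and the bilinear form $((1,x),t)\mapsto c_x(Tt)$. These comprise $P=k(m+2d+2)$ real numbers. Moreover, $\Sigma$ depends on them only through the signs of $N=(m+d+2)|X|(2H+1)^k$ affine functions, and these functions do not depend on the program. So there are at most $(2N+1)^P$ sets $\Sigma$, including the empty set, and
\[
\log\#\{r\text{-patterns}\}\le FP\log(2N+1)\le F\,s^{O(s)}\log U .
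\]
Here $F=s^{O(s)}$ for $\CV(s,U)$, and $F=s^{O(s^2)}$ for $\CV^+(s,U)$. If $U\le s$, we use the trivial bound $|X|\le U^{3s}$ instead.

Shattered pairs have distinct inputs, so their thresholds extend to a function $r$. This bounds the pseudo-dimension. Taking $r\equiv+\infty$ bounds $\log|\CF(s,U)|$, and hence the VC dimension.
\end{proof}

\paragraph{The lower bound}
We use two small programs. The first, the \emph{sorter}, turns a permutation into an arrangement of orders of magnitude. Its analysis uses the non-negative polynomials that describe the faces of cyclic polytopes \cite{gale}.

Let $h\ge2$ and $Q$ be integers. The sorter has inputs $\xi_1,\dots,\xi_{2h}$ and variables $y\in\R^{2h}$ and $\zeta\in\Z^{2h}$. Its constraints are $y\ge0$, $\mu_0(y)=2/Q$, and
\begin{equation}\label{eq:sorter}
\mu_l(y)=Q^{1-t}\zeta_l+Q^{-t}\xi_l+Q^{-t-1}\gamma_l,\qquad t\in[h],\ l\in\{2t-1,2t\}.
\end{equation}
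Here $\gamma_l=2$ if $l$ is even and $l<2h$, and $\gamma_l=0$ otherwise.

\begin{proposition}[Sorter]\label{prop:sorter}
Let $\kappa=2\,(2h)!$, and let $Q$ be large enough in terms of $h$. For every permutation $\pi$ of $[h]$, there is an input $\xi\in\{0,\dots,18h^4\}^{2h}$ at which the sorter has exactly one solution. This solution satisfies
\[
Q^{-t}/\kappa\le y_{2\pi(t)}\le2Q^{-t},\qquad t\in[h].
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $h$. Let $R_t$ be the union of the pairs $\{2\pi(t')-1,2\pi(t')\}$ over $t'\le t$. Put $P_t(i)=\prod_{i'\in R_t}(i-i')$, with $P_0=1$. Each pair consists of consecutive integers, so $1\le P_t\le(2h)!$ on $[2h]\setminus R_t$. Define
\[
D_t=\Delta_{R_{t-1}\cup\{2\pi(t)-1\}}+\Delta_{R_{t-1}\cup\{2\pi(t)\}},\qquad y^\pi=\sum_{t=1}^hQ^{-t}D_t .
\]
For $i\in R_t\setminus R_{t-1}$, we have $y^\pi_i=Q^{-t}\big(1/P_{t-1}(i)+O(1/Q)\big)$. Hence $y^\pi$ is positive and satisfies the stated bounds.

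All moments of $D_t$ are integers. They vanish for $l<2t-2$, and $\mu_{2t-2}(D_t)=2$. Set $\xi_l=\mu_l(D_t)$ for $l\in\{2t-1,2t\}$. These numbers are non-negative and at most $2(1+\dots+2h)^2\le18h^4$. In $\mu_l(y^\pi)$, the terms before $D_t$ contribute an integer multiple of $Q^{1-t}$, and the terms after $D_t$ contribute $Q^{-t-1}\gamma_l$. Also $\mu_0(y^\pi)=2/Q$. So $y^\pi$ extends to a solution.

Let $y$ belong to any solution, and suppose that $\mu_l(y)=\mu_l(y^\pi)$ for all $l\le2t-2$. This is true for $t=1$. Since $P_{t-1}$ has degree $2t-2$ and vanishes on $R_{t-1}$,
\[
\sum_iP_{t-1}(i)\,y_i=\sum_iP_{t-1}(i)\,y^\pi_i=O(Q^{-t}).
\]
As $y\ge0$, it follows that $y_i-y^\pi_i=O(Q^{-t})$ outside $R_{t-1}$. For $i'\in R_{t-1}$, the polynomial $P_{t-1}(i)/(i-i')$ is orthogonal to $y-y^\pi$, and $i'$ is the only point of $R_{t-1}$ where it does not vanish. So the same estimate holds at $i'$.

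For $l\in\{2t-1,2t\}$, the number $\mu_l(y-y^\pi)$ is therefore $O(Q^{-t})$. By \eqref{eq:sorter}, it is also an integer multiple of $Q^{1-t}$, so it is zero for large $Q$. By induction, all moments up to order $2h$ agree. Thus $y=y^\pi$, which determines $\zeta$.
\end{proof}

The second program, the \emph{switch}, reads an order of magnitude $t$ and multiplies an integer by $g^t$. It obtains powers from a second-order recurrence and congruences, a device familiar from Hilbert's tenth problem \cite{mat}. Let $\phi_0=0$, $\phi_1=1$ and $\phi_{t+1}=Q\phi_t-\phi_{t-1}$. For $0\le t\le h+1$, put $e_t=(\phi_{h+1-t},\phi_t)$.

Fix positive integers $g$ and $G$, and distinct primes $N_0,N>\max(4\kappa G,g)$. The switch links quantities $a,a',y,y'$ through integer variables $\nu,\nu',\omega,\omega'$:
\begin{equation}\label{eq:switch}
\begin{aligned}
&0\le\nu e_0+\nu'e_1\le\kappa GQ^h\,(y,y'),\qquad0\le a'\le G,\\
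&a=\nu+\nu'-N_0\omega,\qquad a'=\nu+g\nu'-N\omega' .
\end{aligned}
\end{equation}

\begin{proposition}[Switch]\label{prop:switch}
Let $Q\equiv2\pmod{N_0}$ and $Q\equiv g+g^{-1}\pmod N$, with $Q$ large enough in terms of $h$ and $G$. Let $t\in[h]$, and suppose that $Q^ty$ and $Q^{h+1-t}y'$ lie in $[1/\kappa,2]$. If $a\ge0$ is an integer with $g^ta\le G$, then \eqref{eq:switch} has a solution if and only if $a'=g^ta$.
\end{proposition}

\begin{proof}
For large $Q$, we have $Q^{j-1}/2\le\phi_j\le Q^{j-1}$ for $j\in[h+1]$. Hence, coordinatewise,
\begin{equation}\label{eq:box}
Ge_t\le\kappa GQ^h(y,y')\le2\kappa G\,(Q^{h-t},Q^{t-1})\le4\kappa Ge_t .
\end{equation}
The vectors $e_j$ satisfy $e_{j+1}=Qe_j-e_{j-1}$. So $e_t,e_{t+1}$ is a basis of the lattice generated by $e_0,e_1$, and $\det(e_t,e_{t+1})=\phi_{h+1}$. Write $e_j=\nu_je_0+\nu_j'e_1$. The recurrence and the congruences on $Q$ give, by induction,
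\[
\nu_j+\nu'_j\equiv1\pmod{N_0},\qquad\nu_j+g\nu'_j\equiv g^j\pmod N .
\]
Together with \eqref{eq:box}, this shows that $(\nu,\nu')=a(\nu_t,\nu_t')$ yields a solution with $a'=g^ta$.

Conversely, take any solution, and write $u=\nu e_0+\nu'e_1=\alpha e_t+\beta e_{t+1}$ with integers $\alpha,\beta$. Both $u$ and $e_t$ are non-negative. For $Q>4\kappa G$, \eqref{eq:box} therefore gives
\[
|\beta|\,\phi_{h+1}=|\det(e_t,u)|\le2\kappa GQ^{h-1}<\phi_{h+1}.
\]
Thus $\beta=0$ and $0\le\alpha\le4\kappa G$. Now $a\equiv\alpha\pmod{N_0}$ forces $\alpha=a$, and $a'\equiv g^ta\pmod N$ forces $a'=g^ta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put
\[
h=\min(U,\lfloor s/37\rfloor)\ge2,\qquad q=\lfloor s/(37h)\rfloor\ge1,\qquad L=\lfloor\log U\rfloor+1 .
\]
For $j\in[qh]$, let $g_j=2^{Lh^{j-1}}$, and let $G=U\prod_jg_j^h$. Choose distinct primes $N_0,\dots,N_{qh}>4\kappa G$. By the Chinese remainder theorem, there are arbitrarily large $Q$ with $Q\equiv2\pmod{N_0}$ and $Q\equiv g_j+g_j^{-1}\pmod{N_j}$ for all $j$. Fix one that is large enough for both propositions.

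The program has $q$ blocks, each with two sorters and $h$ switches. The $i$-th switch of a block takes $y$ and $y'$ to be the coordinates with index $2i$ of its two sorters. All the switches are chained: the $j$-th has $g=g_j$, $N=N_j$, $a=a_{j-1}$ and $a'=a_j$, where $a_0$ is an input. Since $18h^4<h^9$, each input of a sorter can be supplied as nine digits in base $h\le U$. The objective is zero, and the final constraints are
\[
\theta a_{qh}=z+f,\qquad z\in\Z,\quad0\le f\le\tfrac12 .
\]
There are $13qh+2$ variables, at most $24qh+4$ constraints, and $36qh+1$ inputs. Each of these numbers is at most $37qh\le s$, and the inputs enter only the right-hand side.

Choose $a_0=2^\ell$ with $0\le\ell<L$, and choose one permutation $\pi$ per block. Give the first sorter of the block the input for $\pi$, and the second the input for $t\mapsto\pi(h+1-t)$. By Propositions~\ref{prop:sorter} and~\ref{prop:switch}, the $i$-th switch of the block works with the exponent $\pi^{-1}(i)$. Let $t_j\in[h]$ be the exponent of the $j$-th switch overall. The sorters and switches are feasible, and they force
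\[
a_{qh}=2^\chi,\qquad\chi=\ell+L\sum_jt_jh^{j-1}.
\]
The $L(h!)^q$ choices give distinct values of $\chi$, and hence distinct inputs.

For any set $\mathcal E$ of these values, let $\theta=2^{-\chi_{\max}-2}+\sum_{\chi\in\mathcal E}2^{-\chi-1}$, where $\chi_{\max}$ is the largest of all the values. The fractional part of $2^\chi\theta$ exceeds $\frac12$ exactly when $\chi\in\mathcal E$. So the program is infeasible exactly at the corresponding inputs. These $L(h!)^q$ inputs are thus shattered by $\CF(s,U)$, and by $\CV(s,U)$ with all thresholds equal to one.

Finally, $h!\ge h^{h/2}$ and $qh\ge s/74$. Also $h\ge\min(s,U)^{1/7}$, because either $h=U$ or $s<37(h+1)\le h^7$. Therefore $L(h!)^q\ge\min(s,U)^{s/1036}\log U$.
\end{proof}

\begin{corollary}
Let $s\ge74$ and $U\ge2$.
\begin{enumerate}
\item[(i)] For small enough $\varepsilon$ and $\delta$, the realizable PAC sample complexity of $\CF(s,U)$ is of order $\big(\min(s,U)^{\Theta(s)}\log U+\log(1/\delta)\big)/\varepsilon$. Its optimal online mistake bound is $\min(s,U)^{\Theta(s)}\log U$.
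\item[(ii)] Suppose that every $1$-Lipschitz function on $[0,1]$ is uniformly within $\varepsilon\le1/16$ of a value function \eqref{eq:milp} with $M=0$ and $m,n\le s$. Then $s\log s=\Omega(\log(1/\varepsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
A class of VC dimension $D\ge2$ has sample complexity $\Theta((D+\log(1/\delta))/\varepsilon)$ \cite{ehkv,hanneke}. Its optimal mistake bound lies between $D$ and the logarithm of its cardinality \cite{littlestone}. This gives (i).

For (ii), let $U=\lfloor1/(4\varepsilon)\rfloor$. Any choice of values $\pm1/(2U)$ at the points $0,1/U,\dots,1$ extends to a $1$-Lipschitz function, and an $\varepsilon$-approximation has the same signs there. After rescaling the input, Theorem~\ref{thm:main} gives $U+1\le s^{c_2s}\log U$.
\end{proof}

\section{Two Examples}

For every fixed $s\ge74$, Theorem~\ref{thm:main} gives pseudo-dimension $\Theta(\log U)$, even if the input enters both the right-hand side and the objective. Two natural extensions of the model lose this property at constant size. In both examples, the inputs are the primes up to $U$, of which there are $\Theta(U/\log U)$.

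\paragraph{An input in the constraint matrix}
Consider the single equation $xz=\theta$ with $z\in\Z$. If $\theta$ is the product of a set of primes, the equation is feasible at exactly the primes in that set. So all primes up to $U$ are shattered.

\paragraph{One convex quadratic constraint}
Now keep the input in the right-hand side, and for $\theta>0$ consider
\[
v_\theta(x)=\min\{-y:\ y^2\le x,\ \theta y=z,\ z\in\Z\}=-\sqrt x+\{\theta\sqrt x\}/\theta,
\]
where $\{\cdot\}$ is the fractional part. Take the thresholds $r(x)=-\sqrt x+1/(2\theta_0)$, and let $\theta\in[\theta_0,3\theta_0/2]$. Then $v_\theta(x)<r(x)$ if $\{\theta\sqrt x\}<\frac12$, and $v_\theta(x)>r(x)$ if $\{\theta\sqrt x\}>\frac34$.

Square roots of distinct primes are linearly independent over the rationals. By the Kronecker--Weyl theorem, the vector of these fractional parts becomes equidistributed over the interval as $\theta_0\to\infty$. For large $\theta_0$, every pattern therefore occurs, and the pseudo-dimension is $\Omega(U/\log U)$.

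\section{Conclusions and Limitations}

We have determined the capacity of mixed-integer linear programs with unrestricted coefficients, up to the constant in the exponent. For each fixed size, it is linear in the bit length of the input. It is factorial in the size once $U\ge s$.

Several questions remain. When the input also enters the objective and $U\ge s$, our bounds on the coefficient of $\log U$ are $s^{\Omega(s)}$ and $s^{O(s^2)}$, and we do not know which is closer to the truth. The factorial lower bound uses a number of inputs proportional to $s$, and the growth for a single input may be smaller. That bound also needs coefficients with very many digits, so it does not apply to programs stored at a fixed precision. Finally, our results are statistical. Theorem~\ref{thm:structure} shows that a bounded reformulation exists, but it does not provide an efficient learning algorithm.

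\end{document}
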